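# Proper exact learning beyond DNF: doubly exponential certificates at depth three

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hellerstein and Raghavan proved that $k$-term DNF has certificates of non-membership of size $2^{O(k)}$, independent of the number $n$ of variables. Hence $O(\log n)$-term DNF is properly learnable with polynomially many membership and equivalence queries. We study how far this extends to circuits with $k$ AND and OR gates of unbounded fan-in and negations at the inputs. Our results are unconditional.

**(a)** At every depth $d\ge3$, and at unbounded depth, the worst-case certificate size is $2^{2^{\Theta(k)}}$. **(b)** For some $k=O(\log n)$, learning depth-three formulas with $k$ gates takes $2^{n-O(\log^2 n)}$ queries, even if the hypotheses may be $k$-gate circuits of any depth. **(c)** For $k=\Theta(\log n)$, quasi-polynomially many queries do not suffice with hypotheses of $k+o(k/\log k)$ gates. They do suffice with hypotheses of $2k$ gates and unrestricted depth. **(d)** The gap theorem of Hellerstein and Raghavan for classes closed under identification minors is tight.

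*Key words:* Exact Learning, Proper Learning, Certificates, Depth-Three Circuits, Identification Minors.

## 1 Introduction

A class of Boolean functions is properly learnable with few queries when every function outside it can be exposed by a few of its values [7,9]. Hellerstein and Raghavan [10] showed that $O(k^32^{4.17k})$ values suffice for $k$-term DNF. They remove the dependence on $n$ by merging *twins*, which are variables that enter the terms in the same way.

Twins are not special to depth two. A circuit with $k$ gates of unbounded fan-in is a function of $k$ terms, so its variables fall into $2^{O(k)}$ groups of twins. Depth is also no obstacle to improper learning. A function of $k$ terms has an automaton with $O(n2^k)$ states, so Kushilevitz's method [11] of applying Angluin's algorithm [1] learns it in time polynomial in $n$ and $2^k$.

One might therefore expect the positive results of [10] to hold for circuits with few gates. We show that independence of $n$ survives, but that the bound grows by a full exponential at depth three.

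### 1.1 Certificates and proper learning at depth three

Unless stated otherwise, circuits have negations only at the inputs, and their size is the number of gates. We construct a function that has no circuit of size $k$, although any $2^{2^{\Omega(k)}}$ of its values are matched by a depth-three formula of size $k$. We also prove an upper bound of the form $2^{2^{O(k)}}$.

Consequently, proper polynomial-query learnability breaks down at $k=\Theta(\log\log n)$. At $k=\lceil16\log n\rceil+45$, a proper learner needs $2^{n-O(\log^2n)}$ queries. This is close to the size of the whole truth table, for a class that is improperly learnable in polynomial time.

### 1.2 Larger hypotheses and internal negations

A weaker form of the lower bound holds when hypotheses have $o(k/\log k)$ extra gates. The doubly exponential growth disappears when they have $2k$ gates. The reason is that *signed* circuits, in which wires between gates may also be negated, have certificates of size $2^{O(k^4)}$. Figure 1 compares the three cases.

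| Class | Certificate size, worst case over $n$ | Queries for proper learning, $k=\lceil16\log n\rceil+45$ |
|---|---|---|
| $k$-term DNF [10] | at most $2^{O(k)}$ | polynomial |
| Circuits of size $k$ and depth at most $d$, for $3\le d\le\infty$ | $2^{2^{\Theta(k)}}$ | at least $2^{n-O(\log^2n)}$ |
| Signed circuits of size $k$ | at most $2^{O(k^4)}$ | at most $2^{O(\log^4n)}$ |

Fig. 1. The effect of depth and negation.

We leave open the constant in the double exponent, and the query complexity with hypotheses of size $(1+\epsilon)k$.

### 1.3 The gap theorem

Theorem 13 of [10] says that a class closed under identification minors either has constant-size certificates or needs size at least $\log n$ for infinitely many $n$. We give such a class whose certificate size is exactly $\lfloor\log(n+1)\rfloor$ for all $n\ge7$. Thus $\log n$ cannot be replaced even by $\log n+1$.

### 1.4 Related work

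The lower bounds of [10] concern DNF hypotheses, as do the bounds for equivalence queries alone in [8]. Alman et al. [3] learn $k$-term DNF in time $\mathrm{poly}(n)2^{\tilde O(\sqrt k)}$ with improper hypotheses. General circuits are learnable with polynomially many queries if the hypotheses may be larger by a factor of about $n$ [6].

Back de Luca and Fountoulakis [4] show that adding one or two gates to a circuit class makes teaching sets exponentially large, because the extra gates can plant an error at a hidden location. We also use hidden errors, in the tradition of Angluin's adversary argument [2]. For certificates of non-membership, however, the erroneous circuits must be *smaller* than every correct circuit. Our main task is to build an error that costs a gate to remove. We know of no earlier doubly exponential bound on certificates of non-membership for these classes.

### 1.5 Organization of the paper

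Definitions are in Section 2. Section 3 contains the upper bounds and the example for the gap theorem. Section 4 contains the construction and the negative results. The circuit lower bound used there is proved in the appendix.

## 2 Preliminaries

### 2.1 Circuits

Logarithms are to base 2, and $[m]=\{1,\dots,m\}$. We write $[x=c]$ for the conjunction of literals stating that $x$ equals $c$.

A *circuit* is a sequence of AND and OR gates, the last of which is the output. Each gate may read any literals, constants and earlier gates. A gate *feeds* the gates that read it. The *size* is the number of gates, and the *depth* is the largest number of gates on a path. In a *formula*, each gate feeds at most one gate.

A *$k$-gate class* is the class of circuits, or the class of formulas, of size at most $k$ and depth at most $d$, where $3\le d\le\infty$.

In a *signed circuit*, gates may also read negations of earlier gates. A signed circuit of size $k$ has an equivalent circuit of size $2k$, which computes each gate and its complement.

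### 2.2 Certificates and learning

Let $\mathcal C$ be a class and $f\notin\mathcal C$. A *certificate of non-membership* for $f$ is a set of assignments on which no member of $\mathcal C$ agrees with $f$. The *certificate size* of $\mathcal C$ on $n$ variables is the maximum, over such $f$, of the size of a smallest certificate.

We use the model of [2]. A membership query returns a value of the target. An equivalence query either confirms a hypothesis or returns a counterexample. A learner is *proper* if all its hypotheses, including its output, belong to the class being learned.

**Proposition 1** [7,9] *A class $\mathcal C_n$ of functions on $n$ variables with certificate size at most $q\ge1$ is properly learnable with $O(q\log|\mathcal C_n|)$ membership and equivalence queries.*

For circuits and signed circuits of size $k$, we have $\log|\mathcal C_n|=O(k(n+k))$. The proposition places no bound on running time.

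## 3 Upper bounds on certificate size

### 3.1 Certificates that do not depend on $n$

The next lemma adapts the projection and twin arguments of [10].

**Lemma 2** *Let $\mathcal C$ be a $k$-gate class or the class of signed circuits of size at most $k$, and let $f\notin\mathcal C$. By fixing and identifying variables of $f$, one can obtain a function outside $\mathcal C$ that has at most $4\cdot27^k$ variables and is a function of $2k+1$ terms.*

**PROOF.** Fix variables one at a time for as long as it is possible to stay outside $\mathcal C$. The resulting function $f'$ is not constant, and it has a variable whose two restrictions lie in $\mathcal C$. Each member of $\mathcal C$ is a function of $k$ terms, one for the literals of each gate. So $f'$ is a function of $2k+1$ satisfiable terms.

Group the variables by how they occur in these terms. There are at most $3^{2k+1}$ groups, and $f'$ depends on a group only through the set of values its variables take. Trim each group to at most $3^k+1$ variables by identifying the surplus variables with a retained one. The result $f''$ has at most $4\cdot27^k$ variables.

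Suppose $f''\in\mathcal C$. Take a circuit for it in which no gate reads both literals of a variable. Each trimmed group contains two variables $u,u'$ that are wired identically. Wire the surplus variables of the group in the same way. This has the effect of replacing $u,u'$ by the minimum and maximum of $u$, $u'$ and the surplus variables, which preserves the set of values in the group. The new circuit therefore computes $f'$, a contradiction. □

These classes are closed under fixing and identifying variables. A certificate for $f''$ therefore gives one of the same size for $f$. Taking the whole truth table of $f''$ yields the following.

**Theorem 3** *For every $n$, each $k$-gate class has certificate size at most $2^{4\cdot27^k}$.*

### 3.2 Signed circuits

**Theorem 4** *The class of signed circuits of size at most $k$ has certificate size at most $\min\{2^{O(k^4)},(2n)^{O(k^3)}\}$.*

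**PROOF.** Let $f$ be outside the class. By Lemma 2, we may assume that $f$ is a function of $K=2k+1$ terms $\phi_1,\dots,\phi_K$ on $N\le\min\{n,4\cdot27^k\}$ variables.

A *table* $\pi$ is a partial map from unordered pairs $\{i,j\}\subseteq[k]$, with $i=j$ allowed, to assignments. Let $I\subseteq[k]$ be a possibly empty set all of whose pairs are in the domain of $\pi$. Define the assignment $q(\pi,I)$ by setting a variable to 1 exactly when, for some $i\in I$, it is 1 in $\pi\{i,j\}$ for every $j\in I$.

Let $A(\pi)$ consist of the assignments obtained as follows. Start with some $q(\pi,I)$, overwrite it with the literals of a jointly satisfiable set of terms $\phi_r$, and then change at most $k+K$ coordinates. Then $|A(\pi)|\le B$, where $B=(2N+2)^{k+K}$.

The empty table is *reachable*, and so is any extension of a reachable table $\pi$ by one new pair with a value in $A(\pi)$. Let $A$ be the union of $A(\pi)$ over all reachable tables. Then
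$$|A|\le B(k^2B+1)^{k^2}=(2N)^{O(k^3)}.$$

To show that $A$ is a certificate, suppose that a signed circuit $C$ of size $k$ agrees with $f$ on $A$. By De Morgan's laws, we may take its gates $g_1,\dots,g_k$ to be AND gates, with the output possibly negated. Let $\tau_i$ be the conjunction of the literals and constants read by $g_i$.

Among the reachable tables in which each $\pi\{i,j\}$ satisfies $\tau_i\tau_j$, choose one with maximal domain. Call the pairs outside its domain *missing*. By maximality, no point of $A(\pi)$ satisfies $\tau_i\tau_j$ for a missing pair.

Form $C'$ by giving $g_j$ the extra input $\neg g_i$ for each missing pair with $i<j$, and the extra input 0 if $\{j,j\}$ is missing. Then $C'$ has size $k$ and agrees with $C$, gate by gate, on $A(\pi)$.

Let $x$ be any assignment, and let $I$ index the gates of $C'$ that are true at $x$. No pair in $I$ is missing. The assignment $q=q(\pi,I)$ satisfies $\tau_i$ for every $i\in I$. Indeed, a variable occurring positively in $\tau_i$ is 1 in every $\pi\{i,j\}$, and a variable occurring negatively is 0 in $\pi\{j,i\}$ for every $j\in I$.

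Overwrite $q$ with the literals of the terms $\phi_r$ that are true at $x$. Then, as in [5], copy from $x$ one falsifying coordinate for each satisfiable $\phi_r$ or $\tau_j$ that is false at $x$. The result $y$ lies in $A(\pi)$, and $f(y)=f(x)$.

Every coordinate of $y$ comes from $q$ or from $x$, so $y$ satisfies $\tau_i$ for $i\in I$. It also falsifies every $\tau_j$ that $x$ falsifies. By induction along the circuit, each gate of $C'$ has the same value at $x$ and at $y$. Thus
$$C'(x)=C'(y)=C(y)=f(y)=f(x).$$
So $C'$ computes $f$, a contradiction. □

Apply Proposition 1 to signed circuits, and convert each hypothesis to a circuit.

**Corollary 1** *Circuits of size $k$ are learnable with $\min\{n2^{O(k^4)},(2n)^{O(k^3)}\}$ queries, using circuits of size $2k$ and unrestricted depth as hypotheses.*

### 3.3 The gap theorem is tight

A class is *closed under identification minors* if it is closed under identifying variables, permuting them, and adding irrelevant ones.

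**Theorem 5** *Some class closed under identification minors has certificate size exactly $\lfloor\log(n+1)\rfloor$ for every $n\ge7$.*

**PROOF.** Let $\mathcal C$ consist of the indicator functions of the linear subspaces of $\mathbb F_2^n$ on which some coordinate vanishes. Each of the three operations preserves this property. Put $s=\lfloor\log(n+1)\rfloor\ge3$.

Let $f\notin\mathcal C$ and $V=f^{-1}(1)$. If $V$ is not a subspace, three assignments show this. Otherwise no coordinate vanishes on $V$. Given $u\ge1$ coordinates, a random vector of $V$ is 1 on $u/2$ of them on average, and the zero vector is 1 on none. So some vector of $V$ is 1 on all but at most $(u-1)/2$ of them. Choosing such vectors repeatedly at least halves $u+1$ each time. Hence at most $s$ vectors cover all $n$ coordinates, and they form a certificate.

For the lower bound, let $V$ be the image of $\mathbb F_2^s$ under $n$ nonzero linear forms, among which all $2^s-1$ such forms occur. Its indicator $f$ is not in $\mathcal C$. Given fewer than $s$ assignments, those in $V$ span a proper subspace $V'$ of $V$, and some coordinate vanishes on $V'$. The indicator of $V'$ belongs to $\mathcal C$ and agrees with $f$ on the given assignments. □

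## 4 Negative results for learning depth-three formulas

### 4.1 The construction

We build formulas $h_a$, indexed by a hidden point $a$, that all compute the same function except where the data variables equal $a$. Four terms together spell out $a$, and their conjunction causes the error. The error would vanish if two of these terms contained opposite literals. The rest of the formula makes this impossible without revealing $a$.

Fix integers $m,D,\beta\ge2$, $\ell\ge1$ and $\kappa$ with
$$m\le D^\ell,\qquad \kappa\ge(4D+8)\ell+44.$$
Give each position $j\in[m]$ a distinct address $(j_1,\dots,j_\ell)\in[D]^\ell$.

The *data variables* are $x_{i,j}$, for $i\in\{1,2\}$ and $j\in[m]$. They form two halves $x_1,x_2$, and we write $i'=3-i$. A data assignment is *flat* if each half is constant. Let $\mathcal A$ be the set of the $(2^m-2)^2$ data assignments in which neither half is constant.

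For $a\in\mathcal A$, the formula has the form
$$h_a=\bigwedge_L\Big(w_L\vee\bigvee_{Q\in L}Q\Big).$$
Here $L$ ranges over sets of terms called *layers*. There are four *core layers* $L_{i,b}$, for $i\in\{1,2\}$ and $b\in\{0,1\}$, and $\ell$ *address layers*.

Each layer $L$ has its own block of $\beta$ variables, called its *bypass*, and $w_L$ is their disjunction. Each term $Q$ has its own block of $\beta$ variables, called its *switch*, and $s_Q$ is their conjunction. We also use $w_L$ and $s_Q$ as names for the blocks. Put $W=\bigwedge_L\neg w_L$.

Only eight terms depend on $a$. We call them *flexible*, and give each flexible term $Q$ one further variable $e_Q$. Layer $L_{i,b}$ contains the two flexible terms
$$T_{i,b}=s_{T_{i,b}}\,e_{T_{i,b}}\,W\bigwedge_{j:\,a_{i,j}=b}[x_{i,j}=b],$$
$$U_{i,b}=s_{U_{i,b}}\,e_{U_{i,b}}\,W\bigwedge_{j:\,a_{i,j}\ne b}[x_{i',j}=0].$$

Identify an assignment $e$ to the eight variables $e_Q$ with the set $\{Q:e_Q=1\}$. Seven such sets are called *modes*:

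- the four *cover modes* $E_{i,b}=\{T_{i,b},U_{i,b}\}$;
- the two *split modes* $E_i=\{U_{i,0},U_{i,1}\}$;
- the *error mode* $E_*$, consisting of the four terms $T_{i,b}$.

The remaining terms are listed next. In each, $s_Q$ is the term's own switch.

1. Every layer contains a *calibration term* $s_Q[x=c]$ for each of the four flat assignments $c$.
2. For each split or error mode $E$, every layer with no member of $E$ contains a term $s_Q[e=E]$.
3. For each cover mode $E_{i,b}$, put $G_{i,b}=s_{T_{i,b}}s_{U_{i,b}}[e=E_{i,b}]$. Every core layer other than $L_{i,b}$ contains a term $s_QG_{i,b}$. The $r$th address layer contains, for each $c\in[D]$, a term
$$s_Q\,G_{i,b}\bigwedge_{j:\,j_r\ne c}[x_{i,j}=b]\,[x_{i',j}=0].$$

Terms of the first two kinds are *plain*, and terms of the third kind are *guards*.

A core layer has 10 terms and an address layer has $4D+7$. So terms and layers together number $(4D+8)\ell+44$. Add copies of a calibration term, each with its own switch, until they number $\kappa$. Now $h_a$ is a depth-three formula with $\kappa+1$ gates, $\kappa$ blocks, and $2m+8+\kappa\beta$ variables.

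**Lemma 6** *There is a function $f$ such that, for every $a\in\mathcal A$, $h_a$ agrees with $f$ on all assignments with $x\ne a$.*

**PROOF.** Fix an assignment. We show that $h_a$ has the same value for all $a\in\mathcal A\setminus\{x\}$.

If some $w_L$ is 1, all flexible terms are false. If $x$ is flat, the data literals of $T_{i,b}$ hold exactly when $x_i\equiv b$, and those of $U_{i,b}$ hold exactly when $x_{i'}\equiv0$. In both cases $a$ is irrelevant.

Otherwise all bypasses and calibration terms are false. The address layers do not depend on $a$, so we may assume they are true. Then $e$ is a mode $E$, and the flexible terms outside $E$ are false. Only layers containing a member of $E$ can depend on $a$, and in those layers every term outside $E$ is false. There are three cases.

*Case 1: $E=E_*$.* The conjunction of the core layers implies $x=a$, so it is false.

*Case 2: $E=E_i$.* The two relevant layers contribute $U_{i,0}U_{i,1}$. Its data literals say that $x_{i'}\equiv0$, whatever $a$ is.

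*Case 3: $E=E_{i,b}$.* Call $j$ *marked* if $x_{i,j}\ne b$ or $x_{i',j}=1$. Each address layer has a true guard, so all marked positions have the same address. Thus at most one position is marked. The guards also ensure that the switches of $T_{i,b}$ and $U_{i,b}$ are true. These two terms read disjoint sets of positions, so one of them reads no marked position and is true. □

The next lemma says that removing the error costs a gate, and that this gate cannot be shared with the computation of another function. Its proof is in the appendix.

**Lemma 7**

1. *Let $p$ be a satisfiable function on variables disjoint from those of $f$. Let $C$ be a circuit for $f\wedge p$, of size less than $\beta/2$, whose output is an AND gate. Then $p$ has a circuit with an AND output and at least $\kappa+1$ fewer gates than $C$.*
2. *If $\beta>2(\kappa+1)$, then $f$ has no circuit of size at most $\kappa+1$.*

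### 4.2 Lower bounds on certificates and queries

**Theorem 8** *Let $\Delta\ge0$ be an integer. Put $t=1$ if $\Delta=0$, and $t=\Delta+2$ otherwise. Let $m,D\ge2$ and $\ell\ge1$ be integers with $m\le D^\ell$, and suppose that*
$$k>t\big((4D+8)\ell+44\big),\qquad n\ge t(2m+8)+(k-1)(2k+2\Delta+3).$$
*Put $M=(2^m-2)^2$.*

1. *Some function on $n$ variables has no circuit of size at most $k+\Delta$, yet agrees on any set of fewer than $M/t$ assignments with a depth-three formula of size $k$ and top fan-in $t(\ell+4)$.*
2. *Any algorithm that learns such formulas with probability at least $1/2$, using circuits of size at most $k+\Delta$ as hypotheses, makes at least $M/(2t)-1$ queries in the worst case.*

**PROOF.** Put $\beta=2k+2\Delta+3$. Write $k-1=\kappa_1+\dots+\kappa_t$ with each $\kappa_r\ge(4D+8)\ell+44$. Take $t$ instances of the construction on disjoint variables, with these values of $\kappa$.

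Let $F$ be the conjunction of their functions $f$. Let $H_a$ be the conjunction of their formulas $h_a$, with the top gates merged. Pad both to $n$ variables with irrelevant ones. Each $H_a$ has size $k$, depth three, and top fan-in $t(\ell+4)$.

If $\Delta=0$, then $F$ has no circuit of size at most $k$ by Lemma 7(2). If $\Delta>0$, suppose $F$ has a circuit of size at most $k+\Delta$. Fix the padding variables and append an AND output. The size is now at most $k+\Delta+1<\beta/2$. Applying Lemma 7(1) to each instance in turn removes at least
$$\sum_r(\kappa_r+1)=k+\Delta+1$$
gates and still leaves an output gate. This is impossible.

By Lemma 6, at any one assignment $H_a$ differs from $F$ for at most $t$ of the $M$ values of $a$. This proves (1).

For (2), choose for each permitted hypothesis $C$ an assignment $z_C$ with $C(z_C)\ne F(z_C)$. Let the oracle return $z_C$ whenever it is a valid counterexample.

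Fix the random choices of a learner that makes at most $q$ queries, and run it with answers given according to $F$. At most $q+1$ assignments arise: its membership queries, its counterexamples, and $z_C$ for its output $C$. For all but $t(q+1)$ values of $a$, the formula $H_a$ agrees with $F$ on all of them. On such a target the learner has the same run and fails. Averaging over $a$ gives $t(q+1)/M\ge1/2$. □

**Corollary 2** *The following hold for every $k$-gate class.*

1. *Its certificate size, maximized over $n$, is $2^{2^{\Theta(k)}}$.*
2. *It is properly polynomial-query learnable if $k\le\frac15\log\log n$. It is not if $16\log\log n+\omega(1)\le k\le\frac12\sqrt n$.*
3. *If $k\ge16\log n+45$ and $k=O(\log n)$, proper learning requires $2^{n-O(\log^2n)}$ queries.*

*The query lower bounds hold for depth-three target formulas and hypothesis circuits of size $k$ and any depth.*

**PROOF.** The upper bounds follow from Theorem 3 and Proposition 1. For the lower bounds, apply Theorem 8 with $\Delta=0$, $D=2$ and $\ell=\lfloor(k-45)/16\rfloor$.

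For (1), take $m=2^\ell$ and $n$ large enough. For (2), take $m=\min\{2^\ell,\lfloor n/5\rfloor\}=\omega(\log n)$. For (3), take
$$m=\big\lfloor\big(n-8-(k-1)(2k+3)\big)/2\big\rfloor\le n/2\le2^\ell.\qquad\square$$

**Corollary 3** *Let $k=\Theta(\log n)$.*

1. *Learning depth-three formulas of size $k$ with circuits of size $k+o(k/\log k)$ as hypotheses requires $2^{(\log n)^{\omega(1)}}$ queries.*
2. *Learning depth-three formulas of size $k$ and top fan-in six, with circuits of size $k$ as hypotheses, requires $n^{\Omega(\log n)}$ queries.*

**PROOF.** In (1) we have $t=o(k/\log k)$. So Theorem 8 applies with $D=2$, some $\ell=\omega(\log k)$, and $m=\min\{2^\ell,\lfloor\sqrt n\rfloor\}$. For (2), take $\Delta=0$, $\ell=2$, $D=\lfloor(k-61)/8\rfloor$ and $m=D^2$. □

## References

[1] D. Angluin, Learning regular sets from queries and counterexamples, Information and Computation 75 (1987) 87–106.

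[2] D. Angluin, Queries and concept learning, Machine Learning 2 (1988) 319–342.

[3] J. Alman, S. Nadimpalli, S. Patel, R. Servedio, Faster exact learning of $k$-term DNFs with membership and equivalence queries, arXiv:2507.20336 (2025).

[4] A. Back de Luca, K. Fountoulakis, Certification from examples is hard for circuits and transformers under minimal overparametrization, arXiv:2605.22964 (2026).

[5] A. Blum, S. Rudich, Fast learning of $k$-term DNF formulas with queries, J. Comput. System Sci. 51 (1995) 367–373.

[6] N. Bshouty, R. Cleve, R. Gavaldà, S. Kannan, C. Tamon, Oracles and queries that are sufficient for exact learning, J. Comput. System Sci. 52 (1996) 421–433.

[7] T. Hegedűs, Generalized teaching dimensions and the query complexity of learning, in: Proc. COLT, 1995, pp. 108–117.

[8] L. Hellerstein, D. Kletenik, L. Sellie, R. Servedio, Tight bounds on proper equivalence query learning of DNF, in: Proc. COLT, 2012; arXiv:1111.1124.

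[9] L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan, D. Wilkins, How many queries are needed to learn?, J. ACM 43 (1996) 840–862.

[10] L. Hellerstein, V. Raghavan, Exact learning of DNF formulas using DNF hypotheses, J. Comput. System Sci. 70 (2005) 435–470.

[11] E. Kushilevitz, A simple algorithm for learning $O(\log n)$-term DNF, Information Processing Letters 61 (1997) 289–292.

[12] B. Lindström, A theorem on families of sets, J. Combin. Theory Ser. A 13 (1972) 274–277.

## 5 Appendix

We prove Lemma 7 by gate elimination. The blocks force a circuit with no gate to spare to have essentially the wiring of $h_a$. The modes then force it to make an error.

When the input changes, say that a gate or literal *falls* if it goes from 1 to 0, and *rises* if it goes from 0 to 1. A gate can fall only if one of its inputs falls, and likewise for rising. This is where we use the absence of internal negations.

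### 5.1 Test assignments

A block is *on* if all its variables are 1, *off* if all are 0, and *jammed* otherwise. In $h_a$, a jammed switch is false and a jammed bypass is true. An assignment is *positive* or *negative* according to the value of $f$.

A *jammed assignment* has every block jammed, with $x$ and $e$ arbitrary. It is positive, and turning any one bypass off makes it negative.

A *witness* for a term $Q$ in layer $L$ is defined as follows. Blocks not mentioned are jammed.

- If $Q$ is plain or a guard, the switches occurring in $Q$ are on, $w_L$ is off, and $x,e$ take any values satisfying $Q$. Turning off the bypass of any one other layer makes this assignment negative, because the remaining jammed bypasses falsify all flexible terms.
- If $Q$ is flexible, $x$ is either of the two flat assignments satisfying its data literals, and $e$ is arbitrary subject to $e_Q=1$. All bypasses are off. The switch $s_Q$ is on, and in each layer other than $L$, so is the switch of one calibration term for $x$. Jamming any of these calibration switches makes the assignment negative.

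Every witness $z$ is positive. Jamming $s_Q$ in $z$ gives a negative assignment $z^-$. Jamming $w_L$ in $z^-$ gives a positive assignment $z^+$. In particular, $f$ depends on every variable of every block.

### 5.2 One gate for each block

Let $C$ have $S<\beta/2$ gates and compute $f\wedge p$. For each variable in a block, record by a nonzero vector in $\{0,1\}^{2S}$ which gates read it, and with which signs. These $\beta$ vectors have a linear dependence over the reals. Its positive and negative coefficients give two disjoint nonempty sets of variables whose vectors have the same union of supports. This is the standard argument for Lindström's theorem [12].

Identify the variables within each of the two sets. Fix the rest of the block to 1 for a switch, or to 0 for a bypass. After doing this for all blocks, $f$ is the function of the same construction with $\beta=2$. Moreover $C$ is *paired*: the two variables of each block are wired identically.

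A block *touches* the gates that read its literals. In a paired circuit, jamming a block forces every AND gate it touches to 0 and every OR gate it touches to 1. We call these gates jammed too.

**Lemma 9** *In a paired circuit for $f$, the blocks touch at least $\kappa$ gates. If they touch exactly $\kappa$, these can be labelled as term gates $g_Q$ and layer gates $g_L$, one for each term and layer, so that:*

1. *$s_Q$ touches $g_Q$. It touches no other gate, except that a flexible switch may touch gates of guards.*
2. *$w_L$ touches $g_L$, and otherwise only term gates.*
3. *$g_Q$ is an AND gate, and is 1 at every witness for $Q$.*
4. *$g_L$ is an OR gate, and becomes 0 when $w_L$ is turned off in a jammed assignment.*

**PROOF.** List the blocks in four groups: guard switches, flexible switches, plain switches, and bypasses. For each block there is a test assignment in which all earlier blocks are jammed and changing this block changes $f$. So each block touches a gate that no earlier block touches, which gives $\kappa$ gates. If there are no more, each block contributes exactly one new gate. Label that gate by the block.

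The same argument applies to any order within the groups. It also applies if one plain switch is moved to the front, since a flexible term has two witnesses with no calibration term in common. Placing each block as early as these rules allow gives (1) and (2).

Jamming $s_Q$ in a witness for $Q$ makes the output fall. The first gate to fall is touched by $s_Q$ and was not already jammed, so it is $g_Q$. A jammed gate of value 0 is an AND gate, which proves (3).

Similarly, turning $w_L$ off in a jammed assignment makes the output fall, and the first gate to fall must be $g_L$. It had value 1 while jammed, which proves (4). □

### 5.3 Removable gates

We now prove Lemma 7(1), taking $C$ to be paired. Let $Y=p^{-1}(1)$. For an assignment $z$ to the variables of $f$, say that a gate, literal or constant *is $b$ at $z$* if it has value $b$ at $(z,y)$ for every $y\in Y$.

For positive $z$, a non-output gate is *removable at $z$* if one of the following holds:

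- it is 0 at $z$;
- it is an AND gate and is 1 at $z$;
- it is an OR gate with an input that is 1 at $z$.

All these gates can be deleted at once to give a circuit for $p$. To do so, substitute $z$ and replace each removable gate by its value at $z$. Then give the output, as extra inputs, all remaining non-output gates and all literals that are 1 at $z$. The new circuit accepts $Y$.

Conversely, suppose it accepts $y$. Then everything that is 1 at $z$ has new value 1 at $y$. By induction along $C$, the old value of each gate at $(z,y)$ is at least its new value. For a retained gate this follows from monotonicity. For a gate replaced by 1, it holds because all its inputs (for AND) or one of its inputs (for OR) have new value 1. Hence $C(z,y)=1$, and $y\in Y$.

It therefore suffices to refute the following assumption.

$$(*)\qquad\text{At each positive }z\text{, at most }\kappa\text{ gates are removable.}$$

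### 5.4 The wiring is forced

Assume $(*)$. No block touches the AND output, because jammed assignments are positive. Every touched gate is removable at a jammed assignment, so exactly $\kappa$ gates are touched. Lemma 9 applies for each fixed $y\in Y$, with labels that do not depend on $y$. Call these $\kappa$ gates *inner*, and all others, including the output, *outer*.

**Claim 1** *No outer gate reads a literal of $x$ or $e$. No term gate feeds an outer AND gate.*

**PROOF.** Otherwise a suitable jammed assignment would either make an outer gate removable, violating $(*)$, or force the output to 0. □

**Claim 2** *Suppose $z$ is positive, $w_L$ is jammed in $z$, and turning $w_L$ off makes $z$ negative. Then every input of $g_L$, other than the literals of $w_L$, is 0 at $z$.*

**PROOF.** Suppose such an input is 1 at $(z,y)$ for some $y\in Y$. Turn $w_L$ off. The term gates it touches were 0 and cannot fall. So no gate before $g_L$ falls, and $g_L$ stays 1. Then no gate falls at all, although the output must. □

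**Claim 3** *For each term $Q$ in layer $L$, the gate $g_Q$ feeds $g_L$ and no other gate.*

**PROOF.** We first show that no term gate feeds $g_Q$, that $g_Q$ feeds $g_L$, and that $g_Q$ feeds no outer gate. We prove all three statements for plain terms, then for flexible terms, and then for guards, so that each case may use the preceding ones.

Let $z$ be a witness for $Q$, with $z^-$ and $z^+$ as in Section 5.1. At both $z$ and $z^+$, all inner gates other than $g_Q$ and $g_L$ are removable:

- If $Q$ is plain, they are all jammed.
- If $Q$ is flexible, each calibration gate whose switch is on is 1, because jamming that switch makes the assignment negative. By the plain case, it feeds the gate of its layer. The remaining term gates are jammed.
- If $Q$ is a guard, all are jammed except possibly the gates of two flexible terms. By the flexible case, these feed the gate of their own layer, which is not $L$. So they are 0 by Claim 2.

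Hence all $\kappa$ inner gates are removable at $z^+$, and all but possibly $g_L$ are removable at $z$.

No term gate feeds $g_Q$. Indeed, $g_Q$ is 1 at all witnesses for $Q$, while every other term gate is 0 at some witness for $Q$. For flexible $Q$, this uses the two choices of $x$.

Suppose that $g_Q$ does not feed $g_L$. Fix $y\in Y$, pass from $z$ to $z^-$, and consider the first gate other than $g_Q$ that falls. It exists because the output falls. It is fed by $g_Q$, because any other gate touched by $s_Q$ is already jammed.

This gate is not a term gate: the other term gates are either 0 at $z$ or are calibration gates, which no term gate feeds. It is not $g_{L'}$ for $L'\ne L$: such a gate is either jammed or fed by a true calibration gate that has not fallen. So it is outer, and it is an OR gate by Claim 1.

Every outer OR gate fed by $g_Q$ is removable at $z$. By $(*)$, there is just one such gate $o$, and $g_L$ is not removable at $z$. Thus $o$ is the gate found above for every $y\in Y$, and it is 0 at $z^-$.

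From $z^-$ to $z^+$ the output rises. The term gates touched by $w_L$ become 0, so $g_L$ is the first gate to rise. In particular, $g_L$ is 0 at $z^-$. Since $g_L$ is not removable at $z$, it falls from $z$ to $z^-$ for some $y\in Y$. Therefore $o$ precedes $g_L$, and so $o$ does not rise from $z^-$ to $z^+$. Now $o$ and all the inner gates are removable at $z^+$, contrary to $(*)$.

So $g_Q$ feeds $g_L$. All inner gates are then removable at $z$. By $(*)$ and Claim 1, $g_Q$ feeds no outer gate. This proves the three statements.

It remains to exclude a wire from $g_Q$ to $g_{L'}$ with $L'\ne L$. If $Q$ is not flexible, Claim 2 at a witness for $Q$ excludes it. If $Q$ is flexible, take a witness and jam its calibration switch in $L'$. The output falls. The calibration gate feeds only $g_{L'}$, so $g_{L'}$ must be the next gate to fall after it. This is impossible if $g_Q$ feeds $g_{L'}$. □

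Let $\tau_Q$ be the conjunction of those literals read by $g_Q$ that belong to variables of $f$.

**Claim 4** *If all bypasses are off in $z$, then $f(z)=\bigwedge_L\bigvee_{Q\in L}\tau_Q(z)$.*

**PROOF.** Fix $y\in Y$ and treat its literals as constants. By Claims 1 and 3, each outer gate is a monotone function of the layer gates preceding it. It takes its maximum value when these are all 1, as they are at a jammed assignment. Turning off one bypass there makes exactly one layer gate 0 and makes the output 0. So the output equals $\bigwedge_Lg_L$.

Apply Claim 2 to all jammed assignments. It shows that $g_L$ reads no literal of $x$ or $e$ and no other layer gate, and that the constants and outer gates it reads are identically 0. By Lemma 9(4), its bypass literals are false when $w_L$ is off. Thus $g_L=\bigvee_{Q\in L}g_Q$ at $z$. Since $g_Q$ implies $\tau_Q$, the right side of the claimed identity is 1 whenever $f(z)=1$.

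Conversely, suppose the right side is 1 and $f(z)=0$. Let $g_L$ be the first layer gate of value 0, and choose $Q\in L$ with $\tau_Q(z)=1$. The gate $g_Q$ precedes $g_L$, so all layer gates before $g_Q$ are 1. Hence the inputs of $g_Q$ other than the literals of $\tau_Q$ take their maximum values. These values are 1, since $g_Q$ is 1 at a witness. Then $g_Q=1$ and $g_L=1$, a contradiction. □

### 5.5 The error cannot be avoided

For a mode $E$ and data $x$, define the assignment $z(E,x)$ as follows. Set $e=E$ and turn all bypasses off. Turn on the switches of the members of $E$ and of the terms containing $[e=E]$. Jam all other switches, which falsifies their terms $\tau_Q$. We need two observations.

First, let $Q=s_Q[e=E]$, where $E$ is a split or error mode. The term $\tau_Q$ holds at all witnesses for $Q$. In these, $x$ is arbitrary, and all blocks are jammed except $s_Q$ and the bypass of the layer of $Q$. So $\tau_Q$ contains no data literal and no literal of those jammed blocks. It follows that $\tau_Q$ holds at $z(E,x)$ for every $x$.

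Second, let $Q\in E$ be flexible, where $E$ is any mode. No switch but its own touches $g_Q$. Comparing $z(E,x)$ with the witnesses for $Q$ that have $e=E$, we see that all non-data literals of $\tau_Q$ hold at $z(E,x)$. Its data literals hold at both flat assignments used in its witnesses. So there are sets $P_{i,b},R_{i,b}\subseteq[m]$ such that the data parts of $\tau_{T_{i,b}}$ and $\tau_{U_{i,b}}$ are, respectively,
$$\bigwedge_{j\in P_{i,b}}[x_{i,j}=b]\qquad\text{and}\qquad\bigwedge_{j\in R_{i,b}}[x_{i',j}=0].$$

We now apply Claim 4 to the three kinds of mode.

*Cover modes.* Fix $i,b,j$. Let $x_i$ equal $b$ everywhere except at $j$, and let $x_{i'}$ equal 0 everywhere except at $j$. Every $h_a$ accepts $z(E_{i,b},x)$, so $f$ does too. Thus $\tau_{T_{i,b}}$ or $\tau_{U_{i,b}}$ holds there, which means that $j\notin P_{i,b}$ or $j\notin R_{i,b}$. Hence
$$P_{i,b}\cap R_{i,b}=\emptyset.$$

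*Split modes.* Fix $i,j$, and let $x_{i',j}$ be the only data variable equal to 1. Then $z(E_i,x)$ is negative. Every layer other than $L_{i,0}$ and $L_{i,1}$ has a true term $\tau_Q$, by the first observation. So $\tau_{U_{i,0}}$ or $\tau_{U_{i,1}}$ is false. Hence
$$R_{i,0}\cup R_{i,1}=[m].$$

*The error mode.* The last two equations give $P_{i,0}\cap P_{i,1}=\emptyset$. So we can choose $x$ with $x_{i,j}=b$ whenever $j\in P_{i,b}$. Every layer then has a true term $\tau_Q$ at $z(E_*,x)$, and Claim 4 says that this assignment is positive. But $h_a$ rejects it for every $a\ne x$, so it is negative.

This contradiction refutes $(*)$ and proves Lemma 7(1).

For Lemma 7(2), suppose $C$ computes $f$ with at most $\kappa+1$ gates. If its output is an AND gate, part (1) with $p\equiv1$ leaves a circuit with no gates, which is impossible.

So let the output be an OR gate, and pair the blocks. No block touches the output, since each block is jammed in some negative assignment. By Lemma 9, the other gates are exactly the term gates and layer gates. Turning $w_L$ off in a jammed assignment changes the output, and changes no other gate except $g_L$. So $g_L$ feeds the output. But then $C$ accepts whenever $w_L$ is jammed, including the negative assignment in which one other bypass is off and all remaining blocks are jammed. This contradiction completes the proof. □
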